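\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hgt}{ht}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{Assumption}{Assumption}
\begin{document}

\begin{center}
{\Large\textbf{Sides, arcs and corners: minimax prediction at non-visited sites in a spatial semi-functional linear regression model}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We find the minimax rate of prediction at a non-visited site in the spatial semi-functional linear model with derivatives, when the covariate field satisfies $\alpha_{1,\infty}(s)=O(s^{-\theta})$ with $\theta>d$. The result holds for a general convex sampling region and a site outside it. It is exact up to constants when the trend dominates, and up to a squared logarithm otherwise. The rate depends on the shape of the region near the site. With $N$ observations on a rectangle and a site adjacent to a face of codimension $\kappa$, it is
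\[
N^{-\frac{2\beta}{2\beta+d}}+N^{-\frac{\theta}{\theta+d}\cdot\frac{\kappa\theta+d}{\kappa\theta+d-1}},
\]
where $\beta$ is the smoothness of the trend. A ball corresponds to $\kappa=(d+1)/2$. One predictor attains all these rates without knowledge of $\theta$. We also find the rate under a multi-site absolute regularity condition, where the effect of the shape disappears.

\section{Introduction}

Prediction in the functional linear model is well understood for independent data, and its minimax rates are known \cite{caiyuan}. A derivative of the covariate was brought into the model in \cite{maspumo}. Minimax rates with an additional nonparametric component were obtained in \cite{guo}, again under independence. For dependent sequences there are nearly optimal rates for kernel ridge regression \cite{sunlin}, empirical process bounds that trade dependence against complexity \cite{deb}, and a minimax theory of functional autoregression \cite{masroche}.

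For spatial data the natural goal is to predict at a given site that was not visited, and the results known to us are upper bounds. In \cite{bdn} the site must lie at a distance from the sample that grows polynomially with the sample size. Bouka, Pambo Bello and Nkiet \cite{source} allow a spatial trend and treat the sites adjacent to a rectangle of $N$ observations. They assume $\alpha_{1,\infty}(s)=O(s^{-\theta})$ with $\theta>2(d+1)$, and their bound on the squared prediction error is never smaller than $N^{-1/2}\log N$. Recent work on testing in the same model \cite{impact} assumes $\theta>8d$. These results do not say how accurate a prediction can be, how much mixing it needs, or whether the functional covariate can make it harder than the estimation of the trend alone. We answer these three questions. The answers depend on where the site is.

Let $G=L^2[0,1]$ and $H=\{x\in G:x'\in G\}$, with $\langle x_1,x_2\rangle_H=\langle x_1,x_2\rangle_G+\langle x_1',x_2'\rangle_G$. The model of \cite{source}, written for a convex sampling region $D\subset\R^d$ with diameter of order $n$, is
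\begin{equation}\label{model}
Y_i=\langle\phi,X_i\rangle_H+\langle\gamma,X_i'\rangle_G+r(i/n)+\epsilon_i,\qquad i\in\I:=D\cap\Z^d,\quad d\ge2 .
\end{equation}
One observes $(X_i,Y_i)_{i\in\I}$ and the curve $X_{i_0}$ at a site $i_0\in\Z^d\setminus D$. The quantity to be predicted is
\[
Y^*_{i_0}=\langle\phi,X_{i_0}\rangle_H+\langle\gamma,X_{i_0}'\rangle_G+r(i_0/n).
\]
We show that the minimax risk is the sum of the usual trend term and a boundary term. The boundary term is determined by $\theta$, by the distance from $i_0$ to $D$, and by the volumes of the small caps of $D$ near $i_0$. We know of no earlier result in which a minimax exponent depends jointly on a mixing rate and on the shape of the sampling region.

Several of our tools are borrowed. The predictor is a minimax linear rule in the sense of Donoho \cite{donoho}, computed conditionally on the covariates. Summing leverages by a log-determinant goes back to Lai and Wei \cite{laiwei}. Stationarity is used to turn a cumulative bound into a bound at one point, as is done for Markov chains in \cite{hjw}. Smoothing the covariate to remove the trend follows Speckman \cite{speckman}, and the comparison of caps with Macbeath regions is due to \cite{elr,bl}. The new ingredients are a double telescoping argument, which needs mixing for only one site at a time, and a least favourable field with two regimes that a single site cannot tell apart.

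Section \ref{s2} defines the predictor and Section \ref{s3} states the results. Section \ref{s4} works them out for rectangles and balls. Section \ref{s5} discusses their scope, and Section \ref{s6} contains the proofs.

\section{Estimation}\label{s2}

From now on $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $H$. In $\R^d$ we write $x\cdot x'$ for the scalar product, $|x|$ for the Euclidean norm and $\B(x,s)$ for a closed ball. Differentiation $\partial:H\to G$ has norm at most one, so the functional part of (\ref{model}) equals $\langle\vartheta,X_i\rangle$ with
\[
\vartheta=\phi+\partial^*\gamma,\qquad \|\vartheta\|\le\|\phi\|_H+\|\gamma\|_G .
\]
Prediction therefore does not require $\phi$ and $\gamma$ to be separately identifiable.

For $\beta>0$ put $k=\lceil\beta\rceil-1$. Let $\Sigma_\beta$ be the class of functions on $\R^d$ whose partial derivatives of order $0,\dots,k$ are bounded by one, those of order $k$ being $(\beta-k)$-H\"older with constant one. For $w\in\R^{\I}$ set
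\[
Q(w)=\Big\|X_{i_0}-\sum_{i\in\I}w_iX_i\Big\|^2+\sup_{\psi\in\Sigma_\beta}\Big(\psi(i_0/n)-\sum_{i\in\I}w_i\psi(i/n)\Big)^2+\sum_{i\in\I}w_i^2 .
\]
The three terms control the bias from the slope, the bias from the trend and the variance. Since $Q$ is strongly convex, it has a unique minimizer $\widehat w$, which depends continuously on the covariates. The predictor is
\begin{equation}\label{pred}
\widehat Y_{i_0}=\sum_{i\in\I}\widehat w_iY_i .
\end{equation}
It uses $\beta$, but neither the mixing rate nor the covariance operator of $X$.

\section{Assumptions and results}\label{s3}

Fix $b\in(0,1]$, $u\in(0,1)$, $\theta>d$ and positive numbers $\beta,K,\sigma$. Put $N=n^d$, which is of the order of the sample size.

\begin{Assumption}\label{a1}
$D$ is compact and convex, and $\B(o,bn)\subset D\subset\B(o,n)$ for some point $o$. The distance $g$ from $i_0$ to $D$ satisfies $1\le g\le n$.
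\end{Assumption}

\begin{Assumption}\label{a2}
$\|\phi\|_H+\|\gamma\|_G\le1$ and $r\in\Sigma_\beta$.
\end{Assumption}

\begin{Assumption}\label{a3}
The field $(X_i)_{i\in\Z^d}$ is strictly stationary and centered, and $\|X_0\|\le1$ a.s. The eigenvalues of $\Gamma=\E(X_0\otimes X_0)$ satisfy $\lambda_j\le Ku^j$.
\end{Assumption}

\begin{Assumption}\label{a4}
The errors are centered and independent of the field $X$, and $\mathrm{Var}(\sum w_i\epsilon_i)\le\sigma^2\sum w_i^2$ for all $w\in\R^\I$.
\end{Assumption}

\begin{Assumption}\label{a5}
For all $s\ge1$,
\[
\alpha_{1,\infty}(s):=\sup\big\{|\p(A\cap A')-\p(A)\p(A')|:A\in\sigma(X_0),\ A'\in\sigma(X_j:|j|\ge s)\big\}\le Ks^{-\theta}.
\]
\end{Assumption}

\begin{remark}
Bounded curves, geometric decay of the eigenvalues and the coefficient $\alpha_{1,\infty}$ are the setting of \cite{source}, and the exponential error covariance used there satisfies Assumption \ref{a4}. We do not assume that $\Gamma$ is injective, and we impose no source condition on the slopes. Normalizing the bounds to one only affects constants.
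\end{remark}

Let $y$ be the point of $D$ nearest to $i_0$. The shape of $D$ enters through the cap function
\begin{equation}\label{cap}
V(\delta)=\min_{|\mu|=1}\frac{\vol\{x\in D:(x-y)\cdot\mu\le\delta n\}}{\vol D}.
\end{equation}
This is the smallest fraction of $D$ covered by a half-space that contains $\B(y,\delta n)$. Define
\[
\ell=N^{1/(\theta+d)},\qquad\delta_*=\sup\big\{\delta\in(0,1]:V(\delta)\,\delta^{(d-1)/\theta}\le g/\ell\big\},
\]
and the two rates
\[
\rho_{\rm tr}=N^{-2\beta/(2\beta+d)}+(g/n)^{2\beta},\qquad\rho_*=\delta_*\,N^{-\theta/(\theta+d)} .
\]
Throughout, $c$ and $C$ are positive constants that depend only on $d,b,u,\theta,\beta,K,\sigma$ and may change from line to line. All statements are for $n\ge n_0$, where $n_0$ depends on the same quantities. In particular they are uniform in $D$ and $i_0$.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a5}, the predictor (\ref{pred}) satisfies
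\[
\E\big(\widehat Y_{i_0}-Y^*_{i_0}\big)^2\le C\big(\rho_{\rm tr}+\rho_*\log^2N\big).
\]
\end{theorem}

Let $\mathcal R(D,i_0)=\inf\sup\E(\widetilde Y-Y^*_{i_0})^2$. The infimum is over all measurable functions $\widetilde Y$ of the observations. The supremum is over all parameters and all laws of $(X,\epsilon)$ that satisfy Assumptions \ref{a2}--\ref{a5}.

\begin{theorem}\label{t2}
For every $D$ and $i_0$ satisfying Assumption \ref{a1},
\[
\mathcal R(D,i_0)\ge c\,(\rho_{\rm tr}+\rho_*).
\]
\end{theorem}

Solving for $\delta_*$ gives the following consequence.

\begin{corollary}\label{c1}
Suppose that $V(\delta)\asymp\delta^\kappa$ on $(0,1]$, uniformly in $n$. Then
\[
\rho_*\asymp N^{-\theta/(\theta+d)}\min(1,g/\ell)^{\theta/(\kappa\theta+d-1)} .
\]
If $g$ is bounded, then $\rho_*\asymp N^{-\tau(\kappa)}$ with
\[
\tau(\kappa)=\frac{\theta}{\theta+d}\cdot\frac{\kappa\theta+d}{\kappa\theta+d-1}.
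\]
In that case $\mathcal R(D,i_0)\asymp N^{-2\beta/(2\beta+d)}$ if $\tau(\kappa)>2\beta/(2\beta+d)$. Otherwise $\mathcal R(D,i_0)$ lies between constant multiples of $N^{-\tau(\kappa)}$ and $N^{-\tau(\kappa)}\log^2N$.
\end{corollary}

\begin{remark}
The term $\rho_*$ is the probability that the curve at $i_0$ shows a feature present in no sampled curve. In the least favourable field this feature has density of order $\ell^{-\theta}$ everywhere. Over most of space it comes in cubes of side $\ell$, and $D$ misses all of them with probability bounded below. Inside occasional stripes of width $\delta_*n$ it comes in thin plates, and a plate can cover $i_0$ without touching $D$. A stripe through $i_0$ meets $D$ within a cap, which must contain no plate. The more pointed $D$ is, the wider the stripes can be.
\end{remark}

Assumption \ref{a5} restricts one site at a time. Another common type of hypothesis restricts finite sets, with a factor for their size as in \cite{tran}. We use its absolute regularity version, which implies Assumption \ref{a5}.

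\begin{Assumption}\label{a6}
For every finite $E\subset\Z^d$ and $s\ge1$, the joint law of $(X_i)_{i\in E}$ and $(X_j)_{\mathrm{dist}(j,E)\ge s}$ is within total variation distance $K|E|s^{-\theta}$ of the product of its two marginals.
\end{Assumption}

\begin{theorem}\label{t3}
Let $\mathcal R'(D,i_0)$ be the minimax risk when Assumption \ref{a6} replaces Assumption \ref{a5}, and put $\rho_\flat=(\min(g,\ell)/N)^{\theta/(\theta+d-1)}$. For every $D$ and $i_0$ satisfying Assumption \ref{a1},
\[
c\,(\rho_{\rm tr}+\rho_\flat)\le\mathcal R'(D,i_0)\le C\,(\rho_{\rm tr}+\rho_\flat\log^2N).
\]
The upper bound is attained by the same predictor (\ref{pred}).
\end{theorem}

\begin{remark}
The rate $\rho_\flat$ is that of Corollary \ref{c1} with $\kappa=1$. Thus under Assumption \ref{a6} every boundary behaves like a flat one.
\end{remark}

\section{Application to rectangular and curved sampling regions}\label{s4}

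By Lemma \ref{lgeo} below, $NV(\delta)$ is comparable to the volume of the largest subset of $D$ that is symmetric about $y+\delta(o-y)$.

Let $D$ be a rectangle with comparable sides. Suppose that $y$ lies on a face of codimension $k$, at distance of order $n$ from the other faces of that codimension. The symmetric subset is a box with $k$ sides of order $\delta n$ and $d-k$ sides of order $n$, so $\kappa=k$. If $D$ is a ball, the subset is a lens with thickness of order $\delta n$ and radius of order $\sqrt\delta\,n$, so $\kappa=(d+1)/2$. Since $\tau$ is strictly decreasing, faces, edges and corners all have different boundary terms.

Table \ref{tab} treats the plane with $\beta=2$, the smoothness suited to local linear estimation. Above the threshold in the last column the minimax risk is of order $N^{-2/3}$, as if the slopes were known. For $\theta$ strictly between $2$ and the threshold it is larger by a power of $N$.

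\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcc}
\hline
Position of $i_0$&Exponent of $1/N$ in $\rho_*$&Threshold for $\theta$\\\hline
next to the middle of a side&$\frac{\theta}{\theta+1}$&$2$\\
next to a disc&$\frac{\theta(3\theta+4)}{(\theta+2)(3\theta+2)}$&$\frac{2+2\sqrt7}{3}\approx2.43$\\
next to a corner&$\frac{\theta(2\theta+2)}{(\theta+2)(2\theta+1)}$&$1+\sqrt3\approx2.73$\\
at distance $\ell$ from $D$&$\frac{\theta}{\theta+2}$&$4$\\\hline
\end{tabular}
\caption{The boundary term for $d=2$, and the mixing threshold for $\beta=2$.}\label{tab}
\end{table}

Now take the sites considered in \cite{source}, for which $D$ is a rectangle and $1\le g\le\sqrt d$, and let $\beta=2$. Since $\delta_*\le1$, the minimax risk at every such site is of exact order $N^{-4/(4+d)}$ as soon as $\theta>\max(d,4)$. This covers the whole range $\theta>2(d+1)$ of that paper. It improves the exponent $1/2$ obtained there to $2/3$ for $d=2$ and to $4/7$ for $d=3$, and it removes the logarithmic factors for $d\ge4$.

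\section{Discussion}\label{s5}

A functional covariate with geometrically decaying eigenvalues is almost finite-dimensional, so one might expect it to cost nothing next to a nonparametric trend. Theorems \ref{t1} and \ref{t2} confirm this above an explicit mixing threshold and refute it below. Summability of the mixing coefficients is not always enough. The threshold varies along the boundary of a single sampling region, and Theorem \ref{t3} shows that this variation separates the one-site coefficient from multi-site absolute regularity. Adding observations can only decrease $\min Q$, so the upper bounds also hold for every design that contains $D\cap\Z^d$.

Some questions remain. We do not know whether a logarithmic factor is needed in the boundary term. We have not treated $\theta\le d$, polynomially decaying eigenvalues, or adaptation to $\beta$. Finally, the lower bounds $\rho_*$ and $\rho_\flat$ are for slopes in a ball. A source condition with a uniform constant may reduce them.

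\section{Proofs of asymptotic results}\label{s6}

After a translation we may assume that $i_0=0$. Put
\[
L=\log N,\quad\rho_0=N^{-2\beta/(2\beta+d)},\quad e=o-y,\quad\nu=y/g,\quad\hgt(x)=x\cdot\nu .
\]
We call $\hgt(x)$ the height of $x$. Since $y$ is the point of $D$ nearest to the origin, $\hgt\ge g=\hgt(y)$ on $D$. Together with convexity this gives
\begin{equation}\label{cone}
bn\le\hgt(e)\le|e|\le n,\qquad\B(y+se,sbn)\subset D\quad(0\le s\le1).
\end{equation}
Note that $\rho_*=\delta_*\ell^{-\theta}$. For a positive operator $R$ we write $\|x\|_R^2=\langle x,Rx\rangle$. By Assumption \ref{a3} there is an orthogonal projection $P$ of rank $p\le CL$ with $\E\|X_0-PX_0\|^2\le N^{-2}$.

\subsection{Technical lemmas}

For $v\in H$ and $\psi\in\Sigma_\beta$ put $f_i=\langle v,X_i\rangle+\psi(i/n)$. Let $\mathcal F$ be the random set of pairs $(v,\psi)$ with $\|v\|\le1$, $\psi\in\Sigma_\beta$ and $\sum_{i\in\I}f_i^2\le1$. The first lemma is the modulus of continuity bound of \cite{donoho}.

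\begin{lemma}\label{lmod}
$\E(\widehat Y_0-Y_0^*)^2\le(2+\sigma^2)\,\E\sup_{\mathcal F}f_0^2$.
\end{lemma}

\begin{proof}
Given $X$, the risk is at most $(2+\sigma^2)Q(\widehat w)$. The vectors $f=(f_i)_{i\in\I\cup\{0\}}$ with $\|v\|\le1$ and $\psi\in\Sigma_\beta$ form a compact convex set. Letting $z$ range over the unit ball of $\R^\I$, we have
\[
\sqrt{Q(w)}\le\max_{f,z}\Big(f_0-\sum_{i\in\I}w_i(f_i-z_i)\Big).
\]
By the minimax theorem, $\inf_w$ and $\max_{f,z}$ can be exchanged. The inner infimum is then $-\infty$ unless $f_i=z_i$ on $\I$. Hence $\sqrt{Q(\widehat w)}\le\sup_{\mathcal F}f_0$.
\end{proof}

We use the inequality of Dehling and Philipp \cite[Lemma 2.2]{dp}. If $U,U'$ are bounded random elements of a separable Hilbert space and $\alpha$ is the strong mixing coefficient between them, then
\begin{equation}\label{dp}
|\E\langle U,U'\rangle-\langle\E U,\E U'\rangle|\le15\,\alpha\,\|U\|_\infty\|U'\|_\infty .
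\end{equation}
Since $\theta>d$, it follows that for deterministic weights $a_j$,
\begin{equation}\label{var}
\E\Big\|\sum_ja_jX_j\Big\|^2\le C\sum_ja_j^2 .
\end{equation}

\begin{lemma}\label{ldec}
Let $W$ be a random operator with $0\preceq W\preceq I$ that is a function of $(X_j)_{|j-i|\ge s}$, where $s\ge1$. Then
\[
\big|\E\|X_i\|_W^2-\E\tr(\Gamma W)\big|\le C(Ls^{-\theta}+N^{-1}).
\]
\end{lemma}

\begin{proof}
We have $\E\tr(\Gamma W)=\E\|X^*\|_W^2$, where $X^*$ is an independent copy of $X_0$. Replacing $X_i$ and $X^*$ by their images under $P$ changes each expectation by at most $2/N$. Now $\|PX_i\|_W^2$ is the Hilbert--Schmidt product of $PX_i\otimes PX_i$ and $PWP$, whose norms are at most $1$ and $\sqrt p$. Apply (\ref{dp}).
\end{proof}

For a positive operator $R$ and a finite family $x=(x_i)$ in $H$, put
\[
\Psi(R,x)=\log\det\big(I+(\langle x_i,Rx_j\rangle)_{i,j}\big).
\]
Given vectors $Z_j\in H$ and a finite set $B$ of sites, put
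\[
R_B=\Big(I+\sum_{j\in B}Z_j\otimes Z_j\Big)^{-1},\qquad\Phi_B=\log\det R_B^{-1}.
\]
As $B$ grows, $R_B$ decreases and $\Phi_B$ increases.

\begin{lemma}\label{ldet}
\begin{itemize}
\item[(i)] If $0\preceq R'\preceq R$, then $0\le\Psi(R,x)-\Psi(R',x)\le\sum_i\|x_i\|_{R-R'}^2$.
\item[(ii)] $\Psi(R,x+x')\le2\Psi(R,x)+2\sum_i\|x_i'\|_R^2$.
\item[(iii)] Let $\C$ be a finite ordered set disjoint from $B$, and let $\C_{<i}$ be the set of predecessors of $i$ in $\C$. Then
\[
\Psi(R_B,Z_\C)=\Phi_{B\cup\C}-\Phi_B=\sum_{i\in\C}\log\big(1+\|Z_i\|^2_{R_{B\cup\C_{<i}}}\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For positive semidefinite matrices $S,S'$ we have $0\le\log\det(I+S+S')-\log\det(I+S)\le\tr S'$. This gives (i). It also gives (ii), because the Gram matrix of $x+x'$ is at most twice the sum of those of $x$ and $x'$, and $\det(I+2S)\le\det(I+S)^2$. Part (iii) is the identity $\det(I+UU^*)=\det(I+U^*U)$, applied to all of $\C$ at once and then to one site at a time.
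\end{proof}

The next lemma provides the usual local polynomial weights.

\begin{lemma}\label{lpol}
Let $m$ be large enough, and let $F$ be the set of lattice points in a ball of radius $bm/2$ whose centre has norm at most $2m$. There are weights $(a_k)_{k\in F}$ with $|a_k|\le Cm^{-d}$ such that, for all $\psi\in\Sigma_\beta$ and $j\in\Z^d$,
\[
\Big|\psi(j/n)-\sum_{k\in F}a_k\psi((j+k)/n)\Big|\le C(m/n)^\beta .
\]
\end{lemma}

\begin{proof}
Let $U$ be the vector of monomials of degree less than $\beta$, and let $S=m^{-d}\sum_{k\in F}U(k/m)U(k/m)^T$. This is a Riemann sum over a ball of radius $b/2$ whose centre lies in a compact set, so $S\succeq cI$ for large $m$. The weights $a_k=m^{-d}U(0)^TS^{-1}U(k/m)$ reproduce the value at $0$ of every polynomial of degree less than $\beta$. Taylor's formula at $j/n$ concludes the proof.
\end{proof}

For $0<\delta\le1$ put $z_\delta=y+\delta e$ and $\M_\delta=(D-z_\delta)\cap(z_\delta-D)$. This symmetric convex set is the Macbeath region of $z_\delta$, translated to the origin. The volume comparison in (ii) below is a form of a result of \cite{elr,bl}. We include a short proof.

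\begin{lemma}\label{lgeo}
\begin{itemize}
\item[(i)] $V$ is nondecreasing and continuous, and $V(\delta)\le C\delta$.
\item[(ii)] $\B(0,\delta bn)\subset\M_\delta\subset\{|\hgt|\le\delta\hgt(e)\}$ and $cNV(\delta)\le\vol\M_\delta\le CNV(\delta)$.
\item[(iii)] Put $t=\ell\delta^{-1/\theta}$. If $\delta=\delta_*$, then $NV(\delta)\le\ell^\theta\min(g,\ell)\,t^{d-1}$. If $\delta_*<1$ and $\delta_*\le\delta\le1$, then
\[
NV(\delta)\ge\ell^\theta g\,t^{d-1},\qquad g\le\ell\le t,\qquad t/\delta\le C\ell^2=o(n).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Monotonicity is clear. A homothety with centre $y$ shows that multiplying $\delta$ by $\lambda\ge1$ multiplies each volume in (\ref{cap}) by at most $\lambda^d$. This gives continuity. The choice $\mu=\nu$ gives $V(\delta)\le C\delta$.

(ii) The inclusions follow from (\ref{cone}) and from $\hgt\ge\hgt(y)$ on $D$. Every half-space in (\ref{cap}) contains $z_\delta$, and hence at least half of $z_\delta+\M_\delta$. This gives the upper bound on the volume.

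For the lower bound, let $D_0=D-z_\delta$ and let $\xi$ be the centroid of the polar body $D_0^\circ$. Minkowski's centroid inequality \cite[\S34]{bf} states that $\xi-(\xi'-\xi)/d\in D_0^\circ$ for every $\xi'\in D_0^\circ$. If $x\in D_0$ and $\xi\cdot x\ge0$, it follows that $-\xi'\cdot x/d\le1$ for all such $\xi'$, that is, $-x/d\in D_0$. So for some unit vector $\mu$,
\[
\{x\in D:(x-z_\delta)\cdot\mu\le0\}\subset z_\delta+d\,\M_\delta .
\]
The cap in (\ref{cap}) with this $\mu$ lies in $\{(x-z_\delta)\cdot\mu\le2\delta n\}$. The homothety with centre $z_\delta-\delta bn\mu\in D$ and ratio $b/(2+b)$ therefore maps it into the set on the left.

(iii) Since $N=\ell^{\theta+d}$, we have $V(\delta)\delta^{(d-1)/\theta}=NV(\delta)/(\ell^{\theta+1}t^{d-1})$. This quantity is at most $\min(g/\ell,1)$ at $\delta=\delta_*$. If $\delta_*<1$, it is at least $g/\ell$ on $[\delta_*,1]$, which forces $g\le\ell$. In that case (i) and $g\ge1$ also give $\delta^{-1/\theta}\le C\ell^{1/(\theta+d-1)}$. Because $d\ge2$, we obtain $t/\delta=\ell\delta^{-(\theta+1)/\theta}\le C\ell^2$. Finally $\ell^2=n^{2d/(\theta+d)}=o(n)$.
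\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Since $|f_0|\le2$, Lemma \ref{lmod} proves the theorem when $g>bn/100$. We assume from now on that $g\le bn/100$. All the sets constructed below are deterministic and serve only in the analysis.

\medskip\noindent\textit{Step 1: reduction to the functional part.} Apply Lemma \ref{lpol} with $m_*=\max(g,n\rho_0^{1/(2\beta)})$ and the ball $\B(y+m_*e/n,bm_*/2)\subset D$. Call the weights $a_k^*$. For $(v,\psi)\in\mathcal F$,
\[
|\psi(0)|\le\Big|\sum_ka_k^*f_k\Big|+\Big\|\sum_ka^*_kX_k\Big\|+C(m_*/n)^\beta .
\]
We have $\sum_k(a_k^*)^2\le Cm_*^{-d}\le C\rho_0$. The Cauchy--Schwarz inequality and (\ref{var}) give $\E\sup_{\mathcal F}\psi(0)^2\le C\rho_{\rm tr}$. By Lemma \ref{lmod}, it remains to prove that
\begin{equation}\label{goal}
\mathcal E:=\E\sup_{\mathcal F}\langle v,X_0\rangle^2\le CL^2\rho,\qquad\text{where }\rho=\max(\rho_*,\rho_0/L^2).
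\end{equation}
Steps 2 and 3 use no property of $\rho_*$ other than $\rho_*\le\ell^{-\theta}$.

\medskip\noindent\textit{Step 2: removing the trend and moving the site.} Put
\[
m=n\rho^{1/(2\beta)},\qquad t=\rho^{-1/\theta},\qquad q=\max(\rho,\ell^{-\theta}).
\]
Then $N^{-1}\le\rho\le q$, and $q$ is at most a negative power of $N$. Since $\rho_0^{1+d/(2\beta)}=1/N$ and $\theta>d$,
\begin{equation}\label{scales}
m^{-d}\le\rho L^{2+d/\beta},\qquad t=o(m),\qquad m=o(n).
\end{equation}
Let $F=\Z^d\cap\B(me/n,bm/2)$, take the weights $a_k$ of Lemma \ref{lpol}, and define
\[
\bar X_j=\sum_{k\in F}a_kX_{j+k},\qquad Z_j=X_j-\bar X_j .
\]
From now on $R_B$ and $\Phi_B$ are built from these $Z_j$. As $\|Z_j\|\le C$,
\begin{equation}\label{log}
\|X_i\|_{R_B}^2\le C\log\big(1+\|Z_i\|_{R_B}^2\big)+2\|\bar X_i\|_{R_B}^2 .
\end{equation}
The $k$-th coordinate of $Z_j$ in an eigenbasis of $\Gamma$ has second moment at most $C\lambda_k$. Hadamard's and Jensen's inequalities thus give
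\begin{equation}\label{phi}
\E\Phi_B\le\sum_{k\ge1}\log(1+C|B|\lambda_k)\le CL^2\qquad\text{if }|B|\le CN .
\end{equation}
Every point of $F$ has height at least $bm/2$, and $t\le bm/4$. This yields the following separation property.
\begin{itemize}
\item[(S)] If $s\le t$, $|j-i|\ge s$ and $\hgt(j)\ge\hgt(i)-bm/4$, then $Z_j$ depends only on sites at distance at least $s$ from $i$.
\end{itemize}

Let $\K=(D-y)/3$. By (\ref{cone}), $\B(se,sbn)\subset\K$ for $0\le s\le1/3$. In particular $F\cup\{0\}\subset\K$. Say that $j$ is \emph{visible} from $i$ if $j-i\in y+2\K$. We claim that
\begin{equation}\label{vis}
\mathcal E\le C\,\E\|X_i\|_{R_B}^2\quad\text{if }|B|\le C/\rho\text{ and all sites of $B$ are visible from }i .
\end{equation}
By stationarity it is enough to treat $i=0$. For $j\in B$, the sites $j$ and $j+F$ then lie in $y+3\K=D$. For $(v,\psi)\in\mathcal F$, Lemma \ref{lpol} gives
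\[
\Big|\langle v,Z_j\rangle-f_j+\sum_ka_kf_{j+k}\Big|\le C\sqrt\rho .
\]
Since $\sum_k|a_k|\le C$ and $\sum_{\I}f_j^2\le1$, we get $\sum_{j\in B}\langle v,Z_j\rangle^2\le C+C|B|\rho\le C$. So $\langle v,R_B^{-1}v\rangle\le C$, and (\ref{vis}) follows from the Cauchy--Schwarz inequality.

Because $|y|=g$, a sufficient condition for $j$ to be visible from $i$ is
\begin{equation}\label{v1}
|j-i-se|\le sbn/2\quad\text{for some }s\in[2g/(bn),\,2/3].
\end{equation}

\medskip\noindent\textit{Step 3: two remote sets.} Put $t_0=q^{-1/\theta}\le t$. Since $q\ge\ell^{-\theta}$, we have $(n/t_0)^d\ge1/q$. So there are $t_0$-separated sets of lattice points
\[
A_1\subset\B(e/4,bn/100),\qquad A_2\subset\B(e/8,bn/100),
\]
each with between $c/q$ and $C/q$ elements. Order $A=A_1\cup A_2$ by nonincreasing height, so that $A_1$ comes first. For $i\in A$, property (S), Lemma \ref{ldec}, (\ref{log}) and Lemma \ref{ldet}(iii) give
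\begin{equation}\label{one}
\E\tr(\Gamma R_{A_{<i}})\le C\,\E\big(\Phi_{A_{<i}\cup\{i\}}-\Phi_{A_{<i}}\big)+2\,\E\|\bar X_i\|^2_{R_{A_{<i}}}+CLq .
\end{equation}
Average this over $i\in A_1$. The increments of $\Phi$ telescope, so (\ref{phi}), (\ref{var}) and (\ref{scales}) give, for some $\eta>0$,
\[
\E\tr(\Gamma R_{A_1})\le C(L^2q+m^{-d})\le CN^{-\eta}.
\]

Call a site $i$ \emph{low} if $\hgt(i)\le\hgt(e)/8+bn/100$. Let $i$ be low and $j,k\in i+F$. The operator $R_{A_1}$ depends only on sites at distance at least $bn/20$ from $j$ and $k$, and this distance exceeds both $t$ and $|j-k|$. Lemma \ref{ldec} and the Cauchy--Schwarz inequality give $|\E\langle X_j,R_{A_1}X_k\rangle|\le CN^{-\eta}$. For $j\ne k$, inequality (\ref{dp}) with $U=X_j$ and $U'=R_{A_1}X_k$ bounds the same quantity by $C|j-k|^{-\theta}$. Hence, for every low site $i$,
\begin{equation}\label{bar}
\E\|\bar X_i\|^2_{R_{A_1}}\le Cm^{-d}\sum_{k\in\Z^d}\min(N^{-\eta},|k|^{-\theta})\le Cm^{-d}N^{-\eta(1-d/\theta)}\le C\rho .
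\end{equation}
The sites of $A_2$ are low. Averaging (\ref{one}) over $A_2$ and using (\ref{bar}) therefore gives
\begin{equation}\label{base}
\E\tr(\Gamma R_A)\le CL^2q .
\end{equation}

By (\ref{v1}), $A$ is visible from the origin. So (\ref{vis}), Lemma \ref{ldec} and (\ref{base}) give $\mathcal E\le CL^2q$. This proves (\ref{goal}) when $\rho\ge\ell^{-\theta}/100$.

\medskip\noindent\textit{Step 4: chains and groups.} Assume now that $\rho<\ell^{-\theta}/100$, and put $\delta=\rho\ell^\theta$ and $\M=\M_\delta$. Then $\delta_*\le\delta<1/100$, $q=\ell^{-\theta}$ and $t=\ell\delta^{-1/\theta}$. By Lemma \ref{lgeo}(iii), $g\le t=o(\delta n)$.

Let $s_0=2\sqrt d\,g/(bn)$ and choose $h\in\Z^d$ with $|h-s_0e|\le\sqrt d\le s_0bn/2$. Then $0<|h|\le Cg$. Put $T=\lceil t/g\rceil$. The \emph{chain} with anchor $x\in\Z^d$ is the ordered set
\[
x,\ x-h,\ \dots,\ x-(T-1)h .
\]
Its diameter is at most $C_1t$ for a constant $C_1$. By (\ref{v1}) with $s=ks_0$, $1\le k<T$, each site of a chain is visible from all later sites of that chain.

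Put $J=\lfloor1/(12\delta)\rfloor$. Take a maximal $(2C_1+2)t$-separated subset of $\frac1{12}\M$. By Lemma \ref{lgeo}(ii)--(iii), its cardinality is at least
\[
\frac{c\vol\M}{t^d}\ge\frac{c\,\ell^\theta g}{t}\ge\frac{c_1}{\rho JT}
\]
for a constant $c_1>0$. Keep $M=\lceil c_1/(\rho JT)\rceil$ of its points. For $l=1,\dots,J$, translate them by $-l\delta e$, round them to the lattice, and use them as anchors. The resulting $M$ chains form \emph{group} $l$. They are at distance at least $t$ from one another. As $t=o(\delta n)$, they lie in $-l\delta e+\frac16\M$. Moreover $JT\le Ct/\delta\le C\ell^2\le C/\rho$, so
\begin{equation}\label{count}
c/\rho\le JMT\le C/\rho .
\end{equation}
Let $B_0=A$, and let $B_l$ be the union of $A$ and groups $1,\dots,l$. We need two facts.

First, $B_{l-1}$ is visible from every site $i$ of group $l$. Indeed, for $j\in B_{l-1}$ we can write
\[
j-i=se+x/3+x',\qquad x\in\M,\quad|x'|\le sbn/3,\quad\delta\le s\le1/3 .
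\]
Here $s=(l-l')\delta$ if $j$ belongs to group $l'$, while $s=1/4+l\delta$ for $j\in A_1$ and $s=1/8+l\delta$ for $j\in A_2$. Then
\[
j-i-y=\tfrac13(\delta e+x)+\big[(s-\delta/3)e+x'-y\big].
\]
The first term is in $\K$ because $z_\delta+x\in D$. The second is in $\K$ because $g\le\delta bn/3$, so that $|x'-y|\le2sbn/3\le(s-\delta/3)bn$.

Second, order the chains by group, and within each group by nonincreasing height of the anchor. For a chain $\C$, let $B(\C)$ be the union of $A$ and all earlier chains. Then $(Z_j)_{j\in B(\C)}$ depends only on sites at distance at least $t$ from $\C$. For earlier chains of the same group this follows from (S), since $2C_1t\le bm/4$. By Lemma \ref{lgeo}(ii), the heights in group $l$ are within $\delta\hgt(e)/6$ of $-l\delta\hgt(e)$. So $A$ and the earlier groups are higher than $\C$ by at least $2\delta bn/3\ge t$, and (S) applies to them too. The same bound on the heights shows that all sites of all chains are low.

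\medskip\noindent\textit{Step 5: double telescoping.} Let $\C$ be a chain of group $l$. For each $i\in\C$, apply (\ref{vis}) with $B=B_{l-1}\cup\C_{<i}$, and then (\ref{log}) and (\ref{bar}). Summing over $i$ with Lemma \ref{ldet}(iii) gives
\begin{equation}\label{chain}
T\mathcal E\le C\,\E\Psi(R_{B_{l-1}},Z_\C)+CT\rho .
\end{equation}
The earlier chains of group $l$ need not be visible from $\C$. We bring them in nevertheless and bound the cost of doing so. With $W=R_{B_{l-1}}-R_{B(\C)}$, Lemma \ref{ldet}(i) and (iii) give
\[
\Psi(R_{B_{l-1}},Z_\C)\le\Phi_{B(\C)\cup\C}-\Phi_{B(\C)}+\sum_{i\in\C}\|Z_i\|_W^2 .
\]
We have $0\preceq W\preceq R_{B_{l-1}}-R_{B_l}\preceq R_{A_1}$, and $W$ depends only on sites at distance at least $t$ from $\C$. By Lemma \ref{ldec} and (\ref{bar}), for $i\in\C$,
\[
\E\|Z_i\|_W^2\le2\,\E\|X_i\|_W^2+2\,\E\|\bar X_i\|_{R_{A_1}}^2\le2\,\E\tr\big(\Gamma(R_{B_{l-1}}-R_{B_l})\big)+CL\rho .
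\]
Insert these bounds in (\ref{chain}), sum over all $JM$ chains, and divide by $JMT$. The log-determinants telescope over the chains and the traces telescope over the groups, so
\[
\mathcal E\le C\Big(\frac{\E\Phi_{B_J}}{JMT}+\frac{\E\tr(\Gamma R_A)}{J}+L\rho\Big).
\]
The first term is at most $CL^2\rho$ by (\ref{phi}) and (\ref{count}). The second is at most $CL^2q\delta=CL^2\rho$ by (\ref{base}). This proves (\ref{goal}) and the theorem.\qed

\subsection{Proof of Theorem \ref{t2}}

We take $\gamma=0$ and independent $\mathcal N(0,\sigma^2)$ errors, and prove the two lower bounds separately.

\medskip\noindent\textit{The trend term.} This is the classical two-point argument. Take $\phi=0$ and any admissible law of $X$. Let $\psi$ be a smooth function supported in the open unit ball with $\psi(0)=1$, and put $s=\max(g/n,N^{-1/(2\beta+d)})$. For a small constant $c$, both $r_0=0$ and $r_1(x)=cs^\beta\psi(x/s)$ belong to $\Sigma_\beta$. If $s=g/n$, then $r_1(i/n)=0$ for all $i\in\I$. Otherwise $\sum_ir_1(i/n)^2\le Cs^{2\beta}(ns)^d\le C$. In both cases the Kullback--Leibler divergence between the two laws is bounded. By \cite[Theorem 2.2]{tsybakov}, $\mathcal R(D,0)\ge cs^{2\beta}\ge c\rho_{\rm tr}$.

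\medskip\noindent\textit{Reduction to an unseen feature.} Let $(\xi_i)$ be a stationary $\{0,1\}$-valued field. Let $(\varsigma_i)$ be independent uniform signs, independent of $\xi$, and let $\chi$ be a unit vector of $H$. Put $X_i=\varsigma_i\xi_i\chi$. Assumption \ref{a3} holds as soon as $\p(\xi_0=1)\le Ku$. Take $r=0$ and $\phi=\pm\chi$. On the event
\[
\Omega=\{\xi_0=1,\ \xi_i=0\text{ for all }i\in\I\}
\]
the observations are the same for both slopes, whereas $Y_0^*=\pm\varsigma_0$. So every predictor has risk at least $\p(\Omega)$ for one of the two slopes. It remains to construct $\xi$ such that Assumption \ref{a5} holds and $\p(\Omega)\ge c\rho_*$.

\medskip\noindent\textit{The field.} Let $\Pi$ be an open box centred at the origin and $q\in(0,1)$. Take a Poisson process on $\R^d$ with intensity $q/\vol\Pi$. The \emph{$(\Pi,q)$-field} equals one at $i$ if the process has a point in $i+\Pi$, and zero otherwise. It is stationary, and its restrictions to two sets at distance at least $\mathrm{diam}\,\Pi$ are independent. Its mean is $\pi=1-\exp(-q)\in[q/2,q]$, whatever the box. It vanishes on the sites of a set $E$ with probability at least $\exp(-q\vol(E+\Pi)/\vol\Pi)$.

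Put $\delta=\delta_*$, $t=\ell\delta^{-1/\theta}$ and $q=c_0\ell^{-\theta}$, with $c_0$ small. Let $\mu$ attain the minimum in the definition of $V(\delta)$. Take three independent fields:
\begin{itemize}
\item the $(\Pi_1,q)$-field $\xi^1$, where $\Pi_1$ is a cube of side $\ell$;
\item the $(\Pi_2,q)$-field $\xi^2$, where $\Pi_2$ has side $\min(g,\ell)$ in the direction $\nu$ and $d-1$ sides equal to $t$;
\item the stripes $\zeta_i=\mathbf 1\{i\cdot\mu+U\in[0,\delta n)+8n\Z\}$, where $U$ is uniform on $[0,8n)$.
\end{itemize}
The field $\xi_i=(1-\zeta_i)\xi_i^1+\zeta_i\xi_i^2$ is stationary with mean $\pi$.

\medskip\noindent\textit{Mixing.} Up to taking complements, every event of $\sigma(X_0)$ is the intersection of $\{\xi_0=1\}$ with an event determined by $\varsigma_0$. As $\varsigma_0$ is independent of everything else, it suffices to bound $\E[(\xi_0-\pi)\mathbf 1_{A'}]$ for $A'\in\sigma(X_j:|j|\ge s)$. Write
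\[
\xi_0-\pi=(1-\zeta_0)(\xi_0^1-\pi)+\zeta_0(\xi_0^2-\pi).
\]
The two terms have $L^1$ norms at most $2q$ and $2q\delta=2c_0t^{-\theta}$. If $s\ge\sqrt d\,\ell$, then $\xi_0^1$ is independent of $(\zeta_0,\mathbf 1_{A'})$, and the first term contributes nothing. The same holds for the second term if $s\ge\sqrt d\,t$. Thus
\[
\alpha_{1,\infty}(s)\le2c_0\ell^{-\theta}\mathbf 1\{s<\sqrt d\,\ell\}+2c_0t^{-\theta}\mathbf 1\{s<\sqrt d\,t\}\le4c_0d^{\theta/2}s^{-\theta},
\]
and Assumption \ref{a5} holds for small $c_0$.

\medskip\noindent\textit{The probability of $\Omega$.} We have $g\le\delta n$ and $t=o(\delta n)$. This follows from Lemma \ref{lgeo}(iii) if $\delta<1$, and is immediate if $\delta=1$. Let
\[
D_\delta=\{x\in D:(x-y)\cdot\mu\le2\delta n\}.
\]
Suppose that $\zeta_0=\zeta_i=1$ with $i\in\I$. Since $|i|\le3n$, both sites lie in the same stripe. So $|i\cdot\mu|<\delta n$, and therefore $i\in D_\delta$. It follows that $\Omega$ contains the intersection of the independent events
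\[
\{\zeta_0=1\},\qquad\{\xi^1=0\text{ on }\I\},\qquad\{\xi^2_0=1,\ \xi^2=0\text{ on }D_\delta\cap\Z^d\}.
\]
The first has probability $\delta/8$. The second has probability at least $\exp(-CqN/\ell^d)\ge c$.

For the third, note that $\Pi_2$ and $D_\delta+\Pi_2$ lie on opposite sides of the hyperplane $\{\hgt=g/2\}$, so its two conditions are independent. The convex set $D_\delta$ contains $\B(z_\delta,\delta bn)$, and hence $z_\delta+\Pi_2$. By the homothety used for Lemma \ref{lgeo}(i), and by Lemma \ref{lgeo}(iii),
\[
\vol(D_\delta+\Pi_2)\le2^d\vol D_\delta\le CNV(\delta)\le C\ell^\theta\vol\Pi_2 .
\]
So the third event has probability at least $cq$. Altogether $\p(\Omega)\ge c\,\delta_*\ell^{-\theta}=c\rho_*$.\qed

\subsection{Proof of Theorem \ref{t3}}

\noindent\textit{Lower bound.} The trend term is obtained as before. Put $t=\rho_\flat^{-1/\theta}$. Then $\ell\le t=o(n)$ and $\min(g,\ell)\,t^{d-1}=N\rho_\flat$. Let $\xi$ be the $(\Pi_2,q)$-field with this $t$ and with $q=c_0\rho_\flat$, and put $X_i=\varsigma_i\xi_i\chi$. The total variation distance in Assumption \ref{a6} vanishes for $s\ge\sqrt d\,t$. For all $s$ it is at most $2\,\p(\xi\not\equiv0\text{ on }E)\le2c_0|E|t^{-\theta}$. So the assumption holds for small $c_0$. Finally,
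\[
\p(\Omega)\ge\pi\exp\big(-q\vol(D+\Pi_2)/\vol\Pi_2\big)\ge c\rho_\flat .
\]

\medskip\noindent\textit{Upper bound.} Assumption \ref{a5} holds and $\rho_\flat\le\ell^{-\theta}$. So Steps 1--3 of the proof of Theorem \ref{t1} apply with $\rho=\max(\rho_\flat,\rho_0/L^2)$, and we keep their notation. It remains to prove $\mathcal E\le CL^2\rho$ when $\rho<\ell^{-\theta}/100$. In that case $g\le\ell\le t=o(n)$, and $\rho\ge\rho_\flat$ means that $N\rho\ge g\,t^{d-1}$.

Define chains of $T=\lceil t/g\rceil$ sites as in Step 4. We have $(n/t)^d\ge1/(\rho T)$ and $T\le2/\rho$. So $\B(e/8,bn/100)$ contains chains $\C_1,\dots,\C_M$ at mutual distance at least $t$, with $c/\rho\le MT\le C/\rho$. Number them by nonincreasing height of the anchor, and let $\C_{M+1}$ be the chain anchored at the origin. Put $R_k=R_{A_1\cup\C_1\cup\dots\cup\C_k}$ for $0\le k\le M$.

For a deterministic operator $R$, let $\Lambda(R)=\E\Psi(R,PX_{\C_1})$. The function $\Lambda$ is nondecreasing. By stationarity, any chain can replace $\C_1$ in its definition. For $0\preceq R\preceq I$ we have $0\le\Psi(R,PX_{\C_k})\le p\log(1+T)\le CL^2$. By (S), $R_{k-1}$ depends only on sites at distance at least $t$ from $\C_k$. Assumption \ref{a6} therefore gives
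\begin{equation}\label{tv}
\big|\E\Psi(R_{k-1},PX_{\C_k})-\E\Lambda(R_{k-1})\big|\le CL^2T\rho,\qquad1\le k\le M+1 .
\end{equation}
All sites $i$ of these chains are low, so (\ref{bar}) yields $\E\|Z_i-PX_i\|_{R_{k-1}}^2\le C\rho$. By Lemma \ref{ldet}(ii), each of $\E\Psi(R_{k-1},PX_{\C_k})$ and $\E\Psi(R_{k-1},Z_{\C_k})$ is at most twice the other plus $CT\rho$. With (\ref{tv}), Lemma \ref{ldet}(iii) and (\ref{phi}), this gives
\[
M\,\E\Lambda(R_M)\le\sum_{k=1}^M\E\Lambda(R_{k-1})\le2\sum_{k=1}^M\E\Psi(R_{k-1},Z_{\C_k})+CL^2MT\rho\le CL^2 .
\]
By (\ref{v1}), the set $A_1\cup\C_1\cup\dots\cup\C_M$ is visible from every site of $\C_{M+1}$. Arguing as for (\ref{chain}), and then using (\ref{tv}) with $k=M+1$, we obtain
\[
T\mathcal E\le C\,\E\Psi(R_M,Z_{\C_{M+1}})+CT\rho\le C\,\E\Lambda(R_M)+CL^2T\rho\le CL^2T\rho .
\]
Dividing by $T$ completes the proof.\qed

\end{document}
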